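# How Many Fine Labels Can Coarse Labels Replace? A Minimax Staircase for Softmax Regression with Mixed-Type Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with *mixed-type labels*, a server holds $n$ examples labeled in a desired space of $K$ classes. Clients hold labels from other spaces, related to the desired one by known correspondence matrices. We determine the value of the clients' data for softmax regression with bounded parameters and standard Gaussian features in dimension $d$, when $d\to\infty$ and $n/d\to\infty$.

Suppose a client has matrix $Q$ and $N$ examples, where $N/d=(n/d)^\gamma$ and $\gamma>0$ is not an integer. For a sufficiently large fixed parameter radius, the minimax excess cross-entropy is
$$\big(r_{\lfloor\gamma\rfloor}+o(1)\big)\,\frac d{2n},$$
where the integers $r_s$ depend only on $Q$. They begin with $K-1$ and $K-\operatorname{rank}Q$. They end at $\tau-1$, where $\tau$ is the largest number of parts in a strict Tverberg partition of the columns of $Q$. The result extends to clients with different criteria and sample sizes, and one round of communication attains it. For the CIFAR100 label hierarchy the steps are $99$, $80$ and $4$, whereas minimizers of the FedMT objective never get below $80$.

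## 1 Introduction

Data centers that work on the same prediction task often label their examples by different criteria. FedMT (Q. Zhang et al., 2022) combines such data by inserting a correspondence matrix $Q$ into each client's loss. Its authors point out a difficulty. When a client has $J<K$ labels, $Q$ has a kernel, and the usual justification of loss correction no longer applies. They argue that joint training with a few desired labels compensates for this. Their convergence theorem concerns training loss, so it leaves a statistical question open:

*For a given correspondence matrix and a given amount of client data, how many labels in the desired space does the best method still need?*

Linear algebra suggests that clients reveal $\operatorname{rank}Q-1$ of the $K-1$ weight vectors, and that the server must learn the others. We show that this describes only one regime. With more data, clients detect higher-order terms of the softmax. Each order becomes usable at its own sample size and can remove further weight vectors from the server's task.

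**Problem Setting:** We study a well-specified softmax layer on standard Gaussian features, with bounded parameters. The correspondence matrices are known and fixed, and the label spaces need not be nested. Both the dimension and the number of server examples per dimension tend to infinity.

**Contributions:** *Statistically*, we give lower and upper bounds whose leading constants agree away from the transition sample sizes. The lower bound covers every learner, even one that pools all the data. *Geometrically*, we identify the last step with a Tverberg number, compute it for nested and for generic overlapping labels, and construct matrices with arbitrarily many steps. *Methodologically*, we attain the optimum with one message per client and quantify how far the FedMT objective falls short. We do not claim that the clients' computation is efficient.

## 2 Related Work

**Learning with weak labels.** The guarantees for loss correction (Patrini et al., 2017; van Rooyen & Williamson, 2017) and for coarse labels (Fotakis et al., 2021) assume that the label distribution can be reconstructed. Y. Zhang et al. (2019) analyze likelihood methods through identifiability and Fisher information. Robinson et al. (2020) give upper bounds when weak and strong tasks share a representation.

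The closest sharp result is due to Xu et al. (2026). They find the leading risk for linear Gaussian responses observed in full or through a scalar aggregate. With known aggregation, coarse observations there inform a fixed subspace, which corresponds to our step $r_1$. The later steps, and the minimax constant for a general singular $Q$, appear to be new.

**Singular models.** Using abundant weak data to narrow down a model, and a few labels to finish, goes back to Castelli & Cover (1995). Ţifrea et al. (2023) obtain semi-supervised rates for a mixture of two Gaussians, where the scale of our second transition also occurs. Moment matching governs rates for finite mixtures (Heinrich & Kahn, 2018; Wu & Yang, 2020), and we borrow that viewpoint.

**Geometric tools.** Knill et al. (2000) use the theorem of Tverberg (1966) to solve quadratic conditions resembling our order-two conditions. We also use the Kneser inequality for coordinatewise products of subspaces (Mirandola & Zémor, 2015).

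## 3 Methods

### 3.1 Preliminaries: FedMT

Let $\sigma$ be the softmax map. A correspondence matrix has entries $Q_{jk}=\Pr(z=j\mid y=k)$, where $y$ is the desired label and $z$ the client's label. We assume it has no zero row, and write $q_1,\dots,q_K$ for its columns.

Up to normalization, FedMT minimizes
$$\widehat R_{\rm server}+\sum_{c=1}^C\widehat R_c, \tag{1}$$
where each term is an average over one center's data. For logits $\ell$, the server's loss is $-\log\sigma(\ell)_y$. A client uses either *probability projection*, $-\log (Q\sigma(\ell))_z$, or *label projection*, $-\sum_k Q^+_{kz}\log\sigma(\ell)_k$. Here $Q^+$ is the pseudoinverse.

### 3.2 Problem Formulation

Let $x\sim\mathcal N(0,I_d)$ and $\bar x=(1,x)$. A parameter is a $K\times(1+d)$ matrix $\theta=(b,W)$ whose columns lie in $\mathbf 1^\perp$. With $\|\cdot\|$ the Frobenius norm, put
$$p_\theta(x)=\sigma(\theta\bar x),\qquad \Theta=\{\theta:\|\theta\|\le B\}.$$
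The server has $n$ pairs $(x,y)$ with $y\sim p_\theta(x)$. Client $c$ has $N_c$ pairs $(x,z)$ with $z\sim Q_cp_\theta(x)$. All pairs are independent.

The excess cross-entropy of a predictor $\hat p$ and the minimax risk are
$$\mathcal E(\theta,\hat p)=\mathbb E_x\,\mathrm{KL}\big(p_\theta(x)\,\|\,\hat p(x)\big),\qquad R^*=\inf_{\hat p}\sup_{\theta\in\Theta}\mathbb E\,\mathcal E(\theta,\hat p).$$
The infimum is over all predictors built from the pooled data, whether or not they are softmax models. Throughout, $K\ge2$, $C$, $B>0$ and the $Q_c$ are fixed, while
$$d\to\infty,\qquad \delta:=\sqrt{d/n}\to0 .$$

### 3.3 Proposed Method

**Motivation.** Let $\pi=\sigma(b)$ and perturb the logits by $u$. The client's label distribution changes by
$$Q\sigma(b+u)-Q\pi=\frac{\sum_k\pi_k(q_k-Q\pi)e^{u_k}}{\sum_k\pi_ke^{u_k}}. \tag{2}$$
The server can resolve perturbations of size $\delta$. If the numerator vanishes through order $s$, the client sees a signal of size $O(\delta^{s+1})$ against noise of size $\sqrt{d/N}$. This suggests the following definition.

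**Definition 3.1 (Hidden rank).** *Let $\pi$ be a strictly positive probability vector. A subspace $U\subseteq\mathbf 1^\perp$ is $s$-hidden from $Q$ at $\pi$ if*
$$\sum_k\pi_k(q_k-Q\pi)\,u_k^\nu=0\qquad\text{for all }u\in U,\ 1\le\nu\le s.$$
*For nonnegative integers $\mathbf s=(s_1,\dots,s_C)$, let $r(\mathbf s)$ be the largest dimension of a subspace that is $s_c$-hidden from every $Q_c$ at some common $\pi$. For a single matrix we write $r_s$.*

Algorithm 1 uses the clients' models only to locate a few feature directions. On the remaining directions, the server truncates its own estimate to rank $r(\mathbf s)$. The algorithm needs the following known functions of $\theta$, where $\Sigma(\ell)=\operatorname{diag}\sigma(\ell)-\sigma(\ell)\sigma(\ell)^\top$ acts on $\mathbf 1^\perp$:
$$\mu(\theta)=\mathbb E[(p_\theta(x)-\mathbf 1/K)\bar x^\top],\qquad \mathcal I_\theta\Delta=\mathbb E[\Sigma(\theta\bar x)\Delta\bar x\bar x^\top],$$
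$$H_\theta=\mathbb E\,\Sigma(\theta\bar x),\qquad \Phi^c_\theta(t)=\mathbb E[Q_cp_\theta(x)e^{\mathrm i t\cdot x}].$$

**Algorithm 1: One-round rank truncation, with $r=r(\mathbf s)$**

*A. Each client with $s_c\ge1$:*

1. Form $\widehat\Phi^c(t)=N_c^{-1}\sum_l e_{z_l}e^{\mathrm it\cdot x_l}$, where $e_j$ is the $j$th basis vector.
2. Choose $\theta^c=(b^c,W^c)\in\Theta$ minimizing $\sup_{|t|\le1}|\Phi^c_{\theta^c}(t)-\widehat\Phi^c(t)|$, and send $W^c$.

*B. Server:*

3. Let $\hat\mu$ average $(e_y-\mathbf 1/K)\bar x^\top$ over the first $n_0=\lceil n\sqrt\delta\rceil$ examples. Choose $\theta_0\in\Theta$ minimizing $\|\mu(\theta_0)-\hat\mu\|$.
4. Using the other $n_1=n-n_0$ examples, take Le Cam's one-step estimate
$$\theta_1=(b_1,W_1)=\theta_0+\mathcal I_{\theta_0}^{-1}\frac1{n_1}\sum_l\big(e_{y_l}-p_{\theta_0}(x_l)\big)\bar x_l^\top .$$
5. Let $P$ be the orthogonal projector onto the common kernel of the received matrices, with $P=I$ if there are none. Put $Y=H_{\theta_0}^{1/2}W_1P$. Let $\Pi$ project onto the $r$ leading left singular vectors of $Y$ in $\mathbf 1^\perp$.
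6. Output the softmax model with parameter $\hat\theta=\big(b_1,\ W_1(I-P)+H_{\theta_0}^{-1/2}\Pi Y\big)$.

### 3.4 Theoretical Analysis

A client's model may be far from the truth, since its labels need not identify $\theta$. The key fact is that the part of $W$ it misses has approximately low rank.

**Lemma 3.2.** *Let $\lambda_{r+1}$ denote the $(r+1)$th singular value, with $r=r(\mathbf s)$. Uniformly over $\Theta$,*
$$\mathbb E\,\lambda_{r+1}(WP)^2=O\Big(\sum_{c:\,s_c\ge1}(d/N_c)^{1/s_c}\Big).$$

**Theorem 3.3 (Minimax risk).** *In the setting of Section 3.2, fix $\mathbf s$ and let $r=r(\mathbf s)$.*

*(a) There is a constant $B_0$, depending only on the $Q_c$, with the following property. If $B>B_0$ and $N_c/d=o\big((n/d)^{s_c+1}\big)$ for every $c$ with $s_c<K-1$, then*
$$R^*\ge(r-o(1))\frac d{2n}.$$

*(b) If $N_c/d=\omega\big((n/d)^{s_c}\big)$ for every $c$ with $s_c\ge1$, then for every $B$, Algorithm 1 satisfies*
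$$\sup_{\theta\in\Theta}\mathbb E\,\mathcal E(\theta,p_{\hat\theta})\le(r+o(1))\frac d{2n}.$$

Appendix B proves (a). Appendix C proves the lemma and (b).

We next describe the hidden ranks of a single matrix. Call a partition of $[K]$ a *strict Tverberg partition* if some point is, for each part, a convex combination of that part's columns with all coefficients positive. Let $\tau$ be the largest possible number of parts.

**Theorem 3.4 (Shape of the staircase).** *Let $Q$ have $J$ rows and rank $\rho$.*

*(i) We have $r_0=K-1$ and $r_1=K-\rho$. For $s\ge1$,*
$$\tau-1\ \le\ r_s\ \le\ \tau-1+\frac{K-\rho-\tau+1}{s}.$$
*In particular, $r_s=\tau-1$ for $s\ge K-1$.*

*(ii) If $Q$ groups the classes into superclasses of sizes $k_1,\dots,k_J$, then $r_s=\min_jk_j-1$ for all $s\ge2$.*

*(iii) The following are equivalent: $r_2=0$; $\tau=1$; the row space of $Q$ contains some $e_k$.*

*(iv) For $2\le J\le K$, Lebesgue-almost every correspondence matrix has $\tau=\lceil K/J\rceil$.*

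*(v) For every $D\ge1$ there is a matrix with $K=3D+1$ and $\lfloor D/s\rfloor\le r_s\le\lceil D/s\rceil$ for all $s\ge1$. Thus the number of distinct steps is unbounded.*

The proof is in Appendix D. The two theorems immediately give the following.

**Corollary 3.5 (Risk under various amounts of client data).** *Consider one client and $B>B_0$. If $N/d\sim(n/d)^\gamma$ for a non-integer $\gamma>0$, then $2nR^*/d\to r_{\lfloor\gamma\rfloor}$. However large $N$ is, $\liminf 2nR^*/d\ge\tau-1$.*

FedMT's objective cannot use the later steps.

**Proposition 3.6 (Limits of the FedMT objective).** *Suppose all clients use the same $Q$, of rank $\rho<K$, and every $N_c/d\to\infty$. Let $\tilde\theta$ minimize (1) over $\Theta$.*

*(a) With probability projection, the risk at $\theta=0$ is at least $(K-\rho-o(1))\,d/(2n)$.*

*(b) With label projection, the worst-case risk is bounded away from zero.*

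The proof is in Appendix E. The proposition concerns minimizers with FedMT's equal weights on centers. It does not cover early stopping or reweighted objectives.

## 4 Examples

Table 1 evaluates Theorem 3.4 for $K=100$. Multiplying a positive entry by $d/(2\varepsilon)$ gives, to first order, the number of server labels needed for excess risk $\varepsilon$ in that regime.

Table 1: Limit of $2nR^*/d$ when $N/d\sim(n/d)^\gamma$.

| Client label space | $\gamma<1$ | $1<\gamma<2$ | $2<\gamma<3$ | $\gamma>99$ |
|---|---|---|---|---|
| 20 superclasses of size 5 (CIFAR100) | 99 | 80 | 4 | 4 |
| Superclasses of sizes 50 and 50 | 99 | 98 | 49 | 49 |
| Superclasses of sizes 1 and 99 | 99 | 98 | 0 | 0 |
| Generic overlapping labels, $J=20$ | 99 | 80 | between 4 and 42 | 4 |

**Comparison with FedMT.** For the CIFAR100 hierarchy and $\gamma>2$, the worst-case risk of the FedMT objective is asymptotically at least $20$ times the optimum. No method improves on server-only learning by more than a factor of $99/4$.

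**Effect of granularity.** For nested labels, the number of superclasses determines the risk when $1<\gamma<2$. When $\gamma>2$, the smallest superclass determines it. A binary label that isolates one class then becomes more valuable than twenty balanced superclasses.

## 5 Conclusion

For bounded softmax regression with Gaussian features, the value of mixed-type labels follows a staircase that runs from the rank of the correspondence matrix to its Tverberg number. One round of communication attains every step. We have not determined the constants at the transitions, or the order of the risk when the hidden rank is zero. It also remains open whether polynomial-time clients can reach the same thresholds.

## Appendix A: Basic Estimates

Constants in $\lesssim$ and $O(\cdot)$ do not depend on $d$, the sample sizes or $\theta\in\Theta$. Projectors are orthogonal, and minimizers are chosen measurably. We use three standard results about $m$ i.i.d. examples.

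- **Contraction** (Ledoux & Talagrand, 1991). If $\varphi(\cdot,z)$ is $L$-Lipschitz and $\varphi(0,z)=0$, then
$$\mathbb E\sup_{|a|\le1}\Big|\frac1m\sum_l\varphi(a\cdot\bar x_l,z_l)-\mathbb E\varphi(a\cdot\bar x,z)\Big|\lesssim L\sqrt{d/m}.$$
The same bound holds for Lipschitz functions of $\theta\bar x$, with the supremum over $\Theta$ (Maurer, 2016).
- **Covariance concentration** (Vershynin, 2018). If $d/m\to0$, then $\|m^{-1}\sum_l\bar x_l\bar x_l^\top-I\|_{\rm op}\to0$ in probability.
- **Van Trees** (Gill & Levit, 1995). Consider a regular model with total Fisher information $I(Z)$, where $Z$ ranges over a cube in $\mathbb R^D$. Take a $C^1$ prior density that vanishes on the boundary and has Fisher information $I_{\rm prior}$. Every estimator satisfies
$$\mathbb E\|\hat Z-Z\|^2\ge\frac{D^2}{\mathbb E\operatorname{tr}I(Z)+\operatorname{tr}I_{\rm prior}}.$$

For every $\Delta$ we have $\mathbb E|\Delta\bar x|^2=\|\Delta\|^2$, and $\mathbb E|\Delta\bar x|^\nu\lesssim\|\Delta\|^\nu$ for fixed $\nu$. By the Cauchy–Schwarz and Markov inequalities, for $\theta\in\Theta$,
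$$\mathbb E\big[|\Delta\bar x|^2\,\mathbb 1\{|\theta\bar x|>T\}\big]\lesssim\|\Delta\|^2B/T.$$
Take $T$ to be a large constant. On $|\ell|\le T$, the operator $\Sigma(\ell)$ is uniformly positive definite on $\mathbf 1^\perp$. Hence the eigenvalues of $\mathcal I_\theta$ and $H_\theta$ lie between a positive constant and $1$.

The operator $\mathcal I_\theta$ is the derivative of $\mu$. Also, $\mathcal E(\theta,p_{\theta'})$ is the Bregman divergence of $\mathbb E\log\sum_ke^{(\theta\bar x)_k}$, whose Hessian is $\mathcal I_\theta$. Since $\Theta$ is convex, for $\theta,\theta'\in\Theta$,
$$\|\mu(\theta')-\mu(\theta)\|\gtrsim\|\theta'-\theta\|,\qquad \mathcal E(\theta,p_{\theta'})\gtrsim\|\theta'-\theta\|^2. \tag{3}$$
The map $\Sigma$ is bounded and Lipschitz. Hölder's inequality therefore shows that $\mathcal I_\theta$ and $H_\theta$ are Lipschitz in $\theta$ in operator norm. It follows that, for all $\Delta$,
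$$\Big|\mathcal E(\theta,p_{\theta+\Delta})-\tfrac12\langle\Delta,\mathcal I_\theta\Delta\rangle\Big|\lesssim\min\{\|\Delta\|^2,\|\Delta\|^3\}. \tag{4}$$
Finally, let $P_W$ project onto $\ker W$. The vector $P_Wx$ is centered and independent of $(I-P_W)x$, so
$$\mathcal I_\theta(0,XP_W)=(0,H_\theta XP_W)\quad\text{for every }X\text{ with columns in }\mathbf 1^\perp. \tag{5}$$

## Appendix B: Proof of Theorem 3.3(a)

Every coordinatewise power of $u\in\mathbb R^K$ is a linear combination of $u^0,\dots,u^{K-1}$. Thus a $(K-1)$-hidden subspace is hidden to every order, and only finitely many $\mathbf s$ need be considered. For each, choose $\pi=\sigma(b)$ with $b\in\mathbf 1^\perp$, and a subspace $U$, attaining $r(\mathbf s)$. Let $B_0$ be the largest $|b|$ that occurs. We may assume $r\ge1$.

**The prior.** Let the columns of $F\in\mathbb R^{K\times r}$ be a basis of $U$ with $F^\top\Sigma(b)F=I$. Consider $\theta_Z=(b,FZ)$ for $Z\in\mathbb R^{r\times d}$. Fix $M$, on which constants may now depend, and put $h=M/\sqrt n$. Give $Z$ independent entries with density
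$$\frac{15}{16h}\Big(1-\frac{t^2}{h^2}\Big)^2\quad\text{on }[-h,h].$$
Each entry has prior information $10/h^2$. Since $\|Z\|\le M\sqrt r\,\delta$, eventually $\theta_Z\in\Theta$.

**Information in the data.** The Fisher information about $Z$ in one server example has trace
$$\mathbb E\big[\operatorname{tr}(F^\top\Sigma(b+FZx)F)\,|x|^2\big]\le(r+O(\delta))\,d.$$
For client $c$, put $m(v)=Q_c\sigma(b+Fv)$ and $g(v)=\sum_jm_j(v)|\nabla\log m_j(v)|^2$. Each $\nabla\log m_j$ is $F^\top$ applied to a difference of probability vectors, so $g$ is bounded.

By (2), the Taylor terms of $m$ of degrees $1,\dots,s_c$ vanish at $0$. Also $m_j(0)>0$. Hence $g(v)\lesssim|v|^{2s_c}$ for all $v$. The client's total information has trace
$$N_c\,\mathbb E[g(Zx)|x|^2]\lesssim N_c\delta^{2s_c}d,$$
which is $o(nd)$ by hypothesis if $s_c<K-1$. If $s_c\ge K-1$, then (2) shows that $m$ is constant, and the information is zero.

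Van Trees, applied to the posterior mean $\bar Z$, now gives
$$\mathbb E\|Z-\bar Z\|^2\ge\frac{r\delta^2}{1+10/M^2+o(1)}. \tag{6}$$

**From estimation to prediction.** The Bayes predictor under KL loss is $\bar p(x)=\mathbb E[p_{\theta_Z}(x)\mid\text{data}]$. Write $p=p_{\theta_Z}(x)$ and $\bar p=\bar p(x)$ at an independent test point. By Taylor's theorem and Jensen's inequality, $p-\pi$ and $\bar p-\pi$ have $L^3$ norm $O(\delta)$. Likewise,
$$p-\bar p=\Sigma(b)F(Z-\bar Z)x+\text{a term of }L^2\text{ norm }O(\delta^2).$$
The second derivative of $t\log t$ is $1/t$, and $1/t\ge1/\pi_k-(t-\pi_k)/\pi_k^2$. Therefore
$$\mathrm{KL}(p\|\bar p)\ge\sum_k\frac{(p_k-\bar p_k)^2}{2\max(p_k,\bar p_k)}\ge\sum_k\frac{(p_k-\bar p_k)^2}{2\pi_k}-O\big((|p-\pi|+|\bar p-\pi|)^3\big).$$
Since $\Sigma(b)\operatorname{diag}(\pi)^{-1}\Sigma(b)=\Sigma(b)$, taking expectations gives
$$R^*\ge\tfrac12\mathbb E\|Z-\bar Z\|^2-O(\delta^3).$$
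Insert (6), divide by $\delta^2/2$, pass to the limit, and then let $M\to\infty$. ∎

## Appendix C: Proofs of Lemma 3.2 and Theorem 3.3(b)

### C.1 What a client's model certifies

**Lemma C.1.** *Fix a client and an integer $s$, and drop the index $c$. For $\theta,\theta'\in\Theta$, let $\eta=\sup_{|t|\le1}|\Phi_\theta(t)-\Phi_{\theta'}(t)|$ and $\pi=\sigma(b)$. If $|v|\le1$ and $W'v=0$, then*
$$\Big|\sum_k\pi_k(q_k-Q\pi)(Wv)_k^\nu\Big|\lesssim\eta\qquad(1\le\nu\le s).$$

*Proof.* Take a $2K$-dimensional subspace containing the rows of $W$ and $W'$. Restricting $t$ to it and projecting $x$ and $v$ onto it reduces the claim to $d=2K$.

Let $A(x)=\sum_ke^{(\theta\bar x)_k}$, and define $A'$ likewise. Both are at least $1$, because the logits sum to zero. Fix a row $j$ and put
$$f=AA'\,(Qp_\theta-Qp_{\theta'})_j=\sum_{k,k'}(Q_{jk}-Q_{jk'})\,e^{(\theta\bar x)_k+(\theta'\bar x)_{k'}}.$$
This is a combination of $L=K^2$ exponentials $e^{\omega\cdot x}$ with $|\omega|\le2B$. Define
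$$\|f\|_*=\max_{0\le\nu<L}\ \sup_{|w|=1}|\partial_w^\nu f(0)|.$$
For unit $w$, the function $t\mapsto f(tw)$ is annihilated by $\prod_\omega(\frac{d}{dt}-\omega\cdot w)$. This operator is monic of order $L$, and its coefficients have absolute sum at most $\Lambda=(1+2B)^L$. Induction gives
$$|\partial_w^\nu f(0)|\le\Lambda^\nu\|f\|_*\qquad\text{for all }\nu\ge0. \tag{7}$$

We claim that $\|f\|_*\lesssim\eta$. Otherwise there is a sequence of parameter pairs with $\eta/\|f\|_*\to0$. By (7), the degree-$\nu$ Taylor part of $f/\|f\|_*$ is bounded by $(\Lambda|x|)^\nu/\nu!$. Pass to a diagonal subsequence along which the parameters and all these Taylor parts converge.

The functions $f/\|f\|_*$ are dominated by $e^{\Lambda|x|}$ and converge locally uniformly to a function $g$. Some limiting Taylor part of degree below $L$ is nonzero, so $g\not\equiv0$. Dominated convergence gives
$$\mathbb E\Big[\frac{g(x)}{A(x)A'(x)}e^{\mathrm it\cdot x}\Big]=0\qquad(|t|\le1),$$
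where $A,A'$ use the limiting parameters. The left side is the Fourier transform of a continuous function with Gaussian decay, so it is entire in $t$. It therefore vanishes everywhere, which forces $g\equiv0$. This contradiction proves the claim.

Now let $W'v=0$ and $m'=Q\sigma(b')$. Then
$$f(tv)=A(0)A'(0)\sum_k\pi_k(q_k-m')_j\,e^{t(Wv)_k}.$$
By (7) and the claim, $|\sum_k\pi_k(q_k-m')(Wv)_k^\nu|\lesssim\eta$ for $0\le\nu\le s$. The case $\nu=0$ says $|Q\pi-m'|\lesssim\eta$, so we may replace $m'$ by $Q\pi$. ∎

*Proof of Lemma 3.2.* If $r=K-1$, the singular value is zero. Assume $r<K-1$, so that some $s_c\ge1$.

Let $\eta_c=\sup_{|t|\le1}|\Phi^c_\theta-\Phi^c_{\theta^c}|$. By the choice of $\theta^c$, it is at most $2\sup_{|t|\le1}|\widehat\Phi^c-\Phi^c_\theta|$. Split the summands of $\widehat\Phi^c$ into $\mathbb 1\{z=j\}$ times $\sin(t\cdot x)$, $\cos(t\cdot x)-1$ and $1$. Contraction handles the first two, and the third is an ordinary sample mean. So this supremum has mean $O(\sqrt{d/N_c})$. Changing one example changes it by $O(1/N_c)$, so its variance is $O(1/N_c)$ by the Efron–Stein inequality. Thus $\mathbb E\eta_c^2\lesssim d/N_c$.

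For $(r+1)$-dimensional $U\subseteq\mathbf 1^\perp$, consider
$$\max_{c}\ \max_{1\le\nu\le s_c}\ \max_{u\in U,\,|u|=1}\Big|\sum_k\pi_k(q_k^c-Q_c\pi)u_k^\nu\Big|.$$
This is continuous in $(\pi,U)$, and positive by the definition of $r$. The set $\{\sigma(b):|b|\le B\}$ and the Grassmannian are compact. On them, the expression is therefore at least some constant $a>0$.

Suppose $\lambda=\lambda_{r+1}(WP)>0$. Let $U$ be spanned by the $r+1$ leading left singular vectors of $WP$. For each unit $u\in U$, we can write $\lambda u=Wv$ with $v=Pv$ and $|v|\le1$. Every received $W^c$ annihilates $v$.

Lemma C.1 gives $a\lambda^\nu\lesssim\eta_c$ for some $c$ and some $1\le\nu\le s_c$. Since $\lambda\le B$, also $\lambda^{s_c}\lesssim\eta_c$. Hence $\lambda^2\lesssim\sum_{c:s_c\ge1}\eta_c^{2/s_c}$, and Jensen's inequality completes the proof. ∎

### C.2 The server's estimate

Write $o_2(\delta)$ for a random matrix whose $L^2$ norm is $o(\delta)$, uniformly in $\theta$. Identify $\mathbf 1^\perp$ isometrically with $\mathbb R^{K-1}$, and put $H=H_\theta$.

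**Lemma C.2.** *On an extension of the probability space there is a $(K-1)\times d$ standard Gaussian matrix $G$, independent of the clients' data, such that*
$$\theta_1=\theta+(0,H^{-1/2}G/\sqrt n)+o_2(\delta).$$

*Proof.* By (3), $\|\theta_0-\theta\|\lesssim\|\hat\mu-\mu(\theta)\|$. The matrix on the right averages independent centered terms whose norms have fourth moment $O(d^2)$. Expanding the fourth power gives
$$\mathbb E\|\theta_0-\theta\|^4\lesssim(d/n_0)^2\le\delta^3. \tag{8}$$

Put $\epsilon_l=e_{y_l}-p_\theta(x_l)$ and $S=n_1^{-1}\sum_l\epsilon_l\bar x_l^\top$. The average in step 4 is $S+\mu(\theta)-\mu(\theta_0)$ plus a term whose second moment, given $\theta_0$, is $O(\|\theta-\theta_0\|^2\delta^2)$. Moreover,
$$\mu(\theta)-\mu(\theta_0)=\mathcal I_{\theta_0}(\theta-\theta_0)+O(\|\theta-\theta_0\|^2).$$
By (8), $\theta_1-\theta=\mathcal I_{\theta_0}^{-1}S+o_2(\delta)$. The matrix $S$ is independent of $\theta_0$ and satisfies $\mathbb E\|S\|^2\lesssim\delta^2$. Since $\mathcal I^{-1}_\theta$ is Lipschitz on $\Theta$, we obtain $\theta_1-\theta=\mathcal I_\theta^{-1}S+o_2(\delta)$.

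Let $S'=n_1^{-1}\sum_l\epsilon_l(P_Wx_l)^\top$. As $I-P_W$ has rank below $K$,
$$\mathbb E\|S-(0,S')\|^2=O(1/n)=o(\delta^2).$$
The vectors $P_Wx_l$ are independent of all the $\epsilon_l$. Take a polar decomposition $[\epsilon_1\cdots\epsilon_{n_1}]=\sqrt{n_1}\,\hat H^{1/2}O$, where $\hat H=n_1^{-1}\sum_l\epsilon_l\epsilon_l^\top$ and $O$ has orthonormal rows. Rotation invariance gives
$$S'=\hat H^{1/2}GP_W/\sqrt{n_1},$$
with $G$ standard Gaussian and independent of the $\epsilon_l$. Here the part $G(I-P_W)$ is supplied by fresh randomness.

Now $\mathbb E\|\hat H-H\|^2=O(1/n)$ and $n_1/n\to1$, so $S'=H^{1/2}GP_W/\sqrt n+o_2(\delta)$. Apply (5), and note that $G(I-P_W)/\sqrt n=o_2(\delta)$. ∎

### C.3 Rank truncation

Put $\Xi=G/\sqrt n$. Gaussian moment computations give
$$\mathbb E\|\Xi\|^4\lesssim\delta^4,\qquad \mathbb E\|\Xi\Xi^\top-\delta^2I\|\lesssim\sqrt d/n=o(\delta^2),\qquad \Xi T=o_2(\delta), \tag{9}$$
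the last for any projector $T$ of bounded rank that is independent of $G$. This includes $I-P$ and $I-P_W$.

Let $W_*$ be a best approximation to $WP$ of rank at most $r$, and let $T$ project onto its row space. Both depend only on $\theta$ and the clients' data. Lemma 3.2 and the hypothesis on the $N_c$ give $WP=W_*+o_2(\delta)$.

Put $Y_*=H_{\theta_0}^{1/2}W_*$, so that $Y_*=Y_*T$. By Lemma C.2, (8) and (9),
$$Y=Y_*+\Xi',\qquad \Xi'=\Xi+o_2(\delta).$$
Consequently $\Xi'T=o_2(\delta)$ and $\mathbb E\|\Xi'\Xi'^\top-\delta^2I\|=o(\delta^2)$.

Choose a rank-$r$ projector $\Pi_*$ with $\Pi_*Y_*=Y_*$, and let $\beta=\|(I-\Pi)Y_*\|$. Expand the inequality $\|\Pi Y\|^2\ge\|\Pi_*Y\|^2$ and use $\operatorname{tr}\Pi=\operatorname{tr}\Pi_*$. This gives
$$\beta^2\le2\beta\|\Xi'T\|+\operatorname{tr}\big[(\Pi-\Pi_*)(\Xi'\Xi'^\top-\delta^2I)\big].$$
Hence $\mathbb E\beta^2=o(\delta^2)$, and $\Pi Y=Y_*+\Pi\Xi+o_2(\delta)$.

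Substituting into step 6, and using Lemma C.2, (8) and (9) again, yields
$$\Delta:=\hat\theta-\theta=\Delta_0+o_2(\delta),\qquad \Delta_0=(0,H^{-1/2}\Pi\Xi P_W).$$
By (5) and (9),
$$\mathbb E\langle\Delta_0,\mathcal I_\theta\Delta_0\rangle=\mathbb E\|\Pi\Xi P_W\|^2\le\mathbb E\operatorname{tr}(\Pi\Xi\Xi^\top)=r\delta^2+o(\delta^2).$$
By Cauchy–Schwarz, the same upper bound holds with $\Delta$ in place of $\Delta_0$. Finally,
$$\min\{\|\Delta\|^2,\|\Delta\|^3\}\le8\|\Delta_0\|^3+4\|\Delta-\Delta_0\|^2,$$
and the right side has mean $o(\delta^2)$. Now (4) proves Theorem 3.3(b). ∎

## Appendix D: Proof of Theorem 3.4

Multiply vectors coordinatewise. For subspaces $S,T\subseteq\mathbb R^K$, let $ST$ be the span of the products of their elements. Define
$$\mathcal A_\pi=\Big\{f\in\mathbb R^K:\sum_k\pi_k(q_k-Q\pi)f_k=0\Big\}.$$
This space contains $\mathbf 1$. It has dimension $K-\rho+1$, because the vectors $q_k-Q\pi$ span a space of dimension $\rho-1$. Put $V=U+\mathbb R\mathbf 1$. By polarization, $U$ is $s$-hidden exactly when $V^s\subseteq\mathcal A_\pi$.

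**(i)** The values of $r_0$ and $r_1$ follow at once.

A partition is a strict Tverberg partition exactly when, for some positive $\pi$, the indicators of all its parts lie in $\mathcal A_\pi$. In one direction the common point is $Q\pi$. In the other, obtain $\pi$ by averaging the coefficient vectors of the parts. The centered vectors that are constant on each part are then hidden to every order, so $r_s\ge\tau-1$.

Every unital subalgebra of $\mathbb R^K$ is spanned by the indicators of a partition. Those contained in $\mathcal A_\pi$ therefore have dimension at most $\tau$.

We next need the following form of the Kneser inequality of Mirandola & Zémor (2015), whose standard proof we recall:
$$\mathbf 1\in S\cap T,\quad ST\subseteq\mathcal A_\pi\quad\Longrightarrow\quad\dim ST\ge\dim S+\dim T-\tau. \tag{10}$$
Induct on $\dim T$. Suppose first that $Te\subseteq S$ for every $e\in S$ with no zero coordinate. Such vectors span $S$, so $TS\subseteq S$. The algebra generated by $T$ then lies in $S\subseteq\mathcal A_\pi$. Hence $\dim T\le\tau$, which gives (10).

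Otherwise choose such an $e$ with $Te\not\subseteq S$. Put $S'=S+Te$ and $T'=T\cap Se^{-1}$. Both contain $\mathbf 1$, and $S'T'\subseteq ST$. The sum of the two dimensions is unchanged, while $\dim T'<\dim T$. The induction hypothesis gives (10).

Apply (10) to the pairs $(V^\nu,V)$ for $1\le\nu<s$, with $\dim U=r_s$. We get
$$K-\rho+1\ge\dim V^s\ge s(r_s+1)-(s-1)\tau,$$
which is the upper bound. If $\rho=1$, all columns coincide and $\tau=K$. So $\rho+\tau\ge3$ in all cases, and the fraction in (i) is below $1$ when $s\ge K-1$.

**(ii)** Suppose the row space of $Q$ contains the indicator of a nonempty set $S\subseteq[K]$. If $U$ is $2$-hidden, then for every $v\in V$,
$$\sum_{k\in S}\pi_kv_k^2=\Big(\sum_{k\in S}\pi_k\Big)\sum_{k}\pi_kv_k^2 .$$
Restriction to $S$ is therefore injective on $V$, so
$$r_2\le|S|-1. \tag{11}$$
Apply this to the smallest superclass. Conversely, divide $[K]$ into $\min_jk_j$ parts that each meet every superclass. The uniform distribution on the $J$ labels is a positive convex combination of each part's columns. Thus $\tau\ge\min_jk_j$, and (i) completes the proof.

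**(iii)** If some $e_k$ lies in the row space, then $r_2=0$ by (11). In turn, $r_2=0$ implies $\tau=1$ by (i). If no $e_k$ lies in the row space, then $\ker Q$ lies in no coordinate hyperplane. It therefore contains a vector with no zero coordinate. The coordinates sum to zero, so its positive and negative parts give $\tau\ge2$.

**(iv)** For almost every $Q$, the spans $L_1,\dots,L_t$ of any disjoint sets of columns are in general position:
$$\dim\bigcap_aL_a=\max\Big\{0,\ J-\sum_a(J-\dim L_a)\Big\}.$$
Suppose $t$ such sets, with $K'$ columns in total, have intersecting convex hulls. The spans then share a nonzero vector, so
$$tJ-K'\le\sum_a(J-\dim L_a)\le J-1. \tag{12}$$
This gives $\tau\le\lceil K/J\rceil$.

Conversely, let $t=\lceil K/J\rceil$ and $K_0=(t-1)J+1\le K$. Tverberg's theorem states that any $K_0$ points in affine dimension $J-1$ can be partitioned into $t$ sets with intersecting convex hulls. Apply it to $K_0$ columns, obtaining $S_1,\dots,S_t$. All $K_0$ convex coefficients are positive, since fewer columns would contradict (12).

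Equality holds throughout (12) for $K'=K_0$. So each part is linearly independent, and the spans meet in a line. The map
$$\mathbb R^{K_0}\ni\alpha\longmapsto\Big(\sum_{k\in S_a}\alpha_kq_k-\sum_{k\in S_1}\alpha_kq_k\Big)_{a=2}^t\in\mathbb R^{(t-1)J}$$
thus has a one-dimensional kernel and is onto.

Add the unused columns to $S_1$ with small positive weights. By surjectivity, a small change of the original coefficients makes the $t$ weighted sums equal again, with all weights still positive. Each column sums to one, so the parts have equal total weight. Normalizing gives a strict Tverberg partition into $t$ parts.

**(v)** Let $\mathcal P\subseteq\mathbb R^K$ consist of the evaluations at $1,\dots,K$ of polynomials of degree at most $D$. Put $\mathcal K=\mathcal P\cap\mathbf 1^\perp$ and $J=K-D$. Take a basis $\mathbf 1,h_1,\dots,h_{J-1}$ of $\mathcal K^\perp$. For small $\varepsilon>0$, the rows $\mathbf 1/J+\varepsilon h_j$ and $\mathbf 1/J-\varepsilon\sum_jh_j$ form a correspondence matrix with kernel $\mathcal K$.

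At uniform $\pi$ we have $\mathcal A_\pi=\mathcal P$. Centered polynomials of degree at most $\lfloor D/s\rfloor$ are therefore $s$-hidden, which gives the lower bound.

Suppose a strict Tverberg partition had three or more parts. Its two smallest parts would give a nonzero vector of $\mathcal K$ with at least $K/3>D$ zero coordinates, which is impossible. Hence $\tau\le2$, and (i) gives $r_s\le1+\lfloor(D-1)/s\rfloor=\lceil D/s\rceil$. ∎

## Appendix E: Proof of Proposition 3.6

**(a)** At $\theta=0$, labels are independent of features. We first prove a linearization. Let $\psi(\cdot,z):\mathbb R^K\to\mathbb R^K$ have bounded first and second derivatives, let $m/d\to\infty$, and fix $M$. Then, uniformly over $\|\vartheta\|\le M\delta$,
$$\frac1m\sum_l[\psi(\vartheta\bar x_l,z_l)-\psi(0,z_l)]\bar x_l^\top=\mathbb E[\nabla\psi(0,z)]\,\vartheta+o_P(\delta). \tag{13}$$

Covariance concentration within each label value handles the linear term. The Taylor remainders $\zeta_l$ contribute at most $O_P(1)(m^{-1}\sum_l|\zeta_l|^2)^{1/2}$. Write the rows of $\vartheta$ as $M\delta a_k$ with $|a_k|\le1$, and put $t_{kl}=a_k\cdot\bar x_l$. For every $T>0$,
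$$\frac{|\zeta_l|^2}{M^2\delta^2}\lesssim\sum_k\min\{t_{kl}^2,\,M^2\delta^2t_{kl}^4\}\lesssim M^2\delta^2T^4+\sum_k\big(t_{kl}^2-\min\{t_{kl}^2,T^2\}\big).$$
The last sum has expectation $O(T^{-2})$. By covariance concentration and contraction, its average over $l$ is within $o_P(1)$ of its expectation, uniformly in the $a_k$. Letting $T\to\infty$ proves (13).

Let $\Gamma$ project onto $\ker Q\subseteq\mathbf 1^\perp$. Take $\psi$ to be $\Gamma$ times the gradient of a center's loss in the logits.

- For the server, $\psi(0,y)=-\Gamma e_y$ and $\nabla\psi(0,y)=\Gamma/K$.
- For a client, the score at $0$ is a multiple of $\Sigma(0)Q^\top e_z$, which $\Gamma$ annihilates. So $\psi(0,z)=0$. The expected Hessian of the loss equals the covariance of the score, so also $\mathbb E\nabla\psi(0,z)=0$.

Suppose $\|\tilde\theta\|\le M\delta$. Then $\tilde\theta$ is eventually an interior minimizer. Stationarity and (13) give
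$$\frac{\Gamma\tilde\theta}K=\frac1n\sum_l\Gamma e_{y_l}\bar x_l^\top+o_P(\delta).$$
Given the labels, the last $d$ columns of this average are i.i.d. centered Gaussian vectors. Their covariance has trace $(K-\rho+o_P(1))/(Kn)$. The squared norm of these columns is therefore $(K-\rho+o_P(1))\delta^2/K$.

Since $\mathcal I_0=I/K$, (4) gives
$$\mathcal E(0,p_{\tilde\theta})\ge(K-\rho-o_P(1))\,\delta^2/2.$$
If instead $\|\tilde\theta\|>M\delta$, the same bound follows from (3), provided $M$ is a sufficiently large constant. As $\mathcal E\ge0$, the bound in expectation follows.

**(b)** Fix a small nonzero $v\in\ker Q$, and take $\theta=(b,0)$ with $\sigma(b)=\pi=\mathbf 1/K+v$. The matrix $Q^+Q$ projects onto the row space of $Q$, which contains $\mathbf 1$. Hence $Q^+Q\pi=\mathbf 1/K$.

The expectation of (1) is therefore $C+1$ times the cross-entropy against the constant distribution $\mathbf 1/K+v/(C+1)$. This distribution equals $p_{\theta'}$ for some $\theta'=(b',0)\in\Theta$ with $b'\ne b$.

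The losses are Lipschitz in the logits. By contraction, (1) converges to its expectation uniformly on $\Theta$, in probability. Then (3) gives $\|\tilde\theta-\theta'\|\to0$ in probability. A second use of (3) shows that $\liminf\mathbb E\,\mathcal E(\theta,p_{\tilde\theta})\gtrsim|b-b'|^2>0$. ∎
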